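# Distributed Random Walks by Accelerated Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds a network of $n$ nodes, $m$ edges and diameter $D$ needs to sample a random walk of length $\ell$ when messages have $O(\log n)$ bits. The best known bound is $\tilde O(\sqrt{\ell D})$, and it is optimal on multigraphs with exponentially large multiplicities. We show that on simple graphs the diameter can be removed. One stage of Chebyshev-accelerated gossip gives an exact sample of the endpoint in $O(\sqrt{\ell\log n})$ rounds, and we prove a lower bound that matches up to a constant. The same kind of stage, applied to Gaussian noise, lets the network generate the entire trajectory of a long walk. As a consequence, a uniform spanning tree can be sampled, with inverse polynomial error, in $\tilde O(\sqrt{mD})$ rounds instead of $\tilde O(\sqrt m\,D)$.

## 1 Introduction

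Random walks are a basic tool of network algorithms. They are used to sample nodes, to search, to estimate mixing times and to build random spanning trees. A walk of length $\ell$ can always be performed by forwarding a token for $\ell$ rounds, but then almost the whole network is idle in every round.

Das Sarma, Nanongkai, Pandurangan and Tetali [9] showed that $\tilde O(\sqrt{\ell D})$ rounds suffice. Their work raised the question of whether the product of $\sqrt\ell$ and $\sqrt D$ is necessary. Nanongkai, Das Sarma and Pandurangan [20] proved that it is, by means of multigraphs whose edge multiplicities are exponential in $\ell$. Subdividing the parallel edges gives a simple graph, but its size is exponential in $\ell$. Their construction therefore does not cover simple graphs with $\ell\gg\log n$, where, to our knowledge, the question has remained open.

**Problem Formulation.** Nodes communicate in synchronous rounds and send $O(\log n)$ bits over each edge per round. In the *endpoint problem*, a source must learn the last node of a random walk of length $\ell$ started at itself. In the *trajectory problem*, every node must learn the times at which the walk visits it.

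**Main Contributions.** We determine the complexity of the endpoint problem as a function of $\ell$ and $n$. Our method comes from the decentralized bandit algorithm of Martínez-Rubio, Kanade and Rebeschini [18]. Their agents freeze a batch of data, mix it for a stage of Chebyshev-accelerated gossip, and act on it only when the stage is over. We use such a stage in place of a moving token, and obtain:

- An exact sampler for the endpoint that takes $O(\sqrt{\ell\log n})$ rounds on every connected simple graph. It gives $k$ independent samples in $O(k)$ additional rounds.
- A lower bound of $\Omega(\sqrt{\ell\log n})$ rounds for $\log_2 n\le\ell\le n^{2-\delta}$, for any fixed $\delta\in(0,1)$.
- An algorithm for the trajectory problem that takes $\tilde O(\sqrt\ell)$ rounds when $\tau\le\ell\le m^2$, where $\tau$ is a known bound on the commute times from the source.
- An algorithm for uniform spanning trees that takes $\tilde O(\sqrt\tau)$ rounds, and $\tilde O(\sqrt{mD})$ rounds with no prior knowledge of $\tau$.

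**Future work.** We do not settle the trajectory problem for walks much shorter than $\tau$, or the problem of independent walks from many different sources. Our spanning tree bound is optimal in terms of $\tau$ up to logarithms, but in general it does not reach the $\tilde O(\sqrt n+D)$ rounds known for minimum spanning trees.

### 1.1 Related Work

**Distributed Random Walks.** The algorithm of [9] prepares short walks everywhere and stitches them one after another, paying $O(D)$ rounds per stitch. It samples $k$ walks in $\tilde O(\min\{\sqrt{k\ell D}+k,\ k+\ell\})$ rounds and a uniform spanning tree in $\tilde O(\sqrt m\,D)$ rounds. Kuhn and Molla [12] compute the distribution of a walk by pushing probability mass for $\ell$ rounds. Pemmaraju, Roy and Sobel [23] sample spanning trees in a sublinear number of rounds in the stronger model where all pairs of nodes can communicate.

**Accelerated Gossip.** Chebyshev acceleration of gossip appears in [3, 25], and [18] runs it in stages inside a decision process. The approximation of $z^\ell$ by a polynomial of degree about $\sqrt\ell$ is classical [21, 24]. It underlies Carne's bound on transition probabilities [8] and quantum fast-forwarding [2]. Sampling a Gaussian field by solving a linear system with a random right-hand side is also standard [22].

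**Walks and Gaussian Fields.** The relation between random walks and the Gaussian free field goes back to Symanzik, to Brydges, Fröhlich and Spencer [7], and to Dynkin; see [14]. The identity we need, Lemma A.2, combines known couplings between the field, percolation, even subgraphs, currents and loops [10, 11, 16, 17, 27]. We include a direct proof. Our contribution on this side is its use as a fast distributed sampler.

## 2 Model and Problem Formulation

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes and a source $s$. We work in the CONGEST model. Nodes have distinct identifiers of $O(\log n)$ bits and private randomness, and they know $n$, $\ell$ and the number $k$ of samples requested. Only communication is charged, so a node may compute with real numbers and sample from any distribution it knows.

We fix a constant $c\ge1$ and assume $\ell,k\le n^c$. Hidden constants may depend on $c$, and $\tilde O$ also hides powers of $\log n$. An event holds *with high probability* if its failure probability can be made smaller than any fixed power of $1/n$ by adjusting constants. We freely use the fact that $j$ messages can be collected at, or broadcast from, the root of a tree of depth $r$ in $O(j+r)$ rounds.

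Let $d_v$ be the degree of $v$, let $\Delta=\operatorname{diag}(d_v)$, and let $A$ be the adjacency matrix. With $W=A\Delta^{-1}$, the law of the endpoint is
$$p=W^\ell e_s .$$
Let $W_0$ be $W$ with the row and column of $s$ set to zero. Let $L$ be the Laplacian $\Delta-A$ with that row and column deleted.

For $v\ne s$, the effective resistance between $s$ and $v$ is $R_v=(L^{-1})_{vv}$, and their expected commute time is $2mR_v$. For the trajectory problem the nodes are given a number
$$\tau\ge 2m\max_{v\ne s}R_v .$$
One valid choice is $2m\max_v\operatorname{dist}(s,v)$, which can be computed in $O(D)$ rounds. Hence we may assume $\tau\le2mD$.

## 3 Algorithm

A natural alternative to forwarding a token is to compute $p$ and then sample from it. A round of gossip multiplies a vector by $W$, so this again takes $\ell$ rounds. However, $C$ rounds can apply any polynomial of degree $C$ in $W$. The intermediate vectors may have negative entries and do not describe the position of any token. As in [18], this is harmless if no node acts before the stage ends and the rule applied afterwards accounts for the remaining error.

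Let $T_r$ be the Chebyshev polynomials, defined by $T_r(\cos\theta)=\cos r\theta$. The following lemma says that a stage can be run with short messages. All proofs are in the appendices.

**Lemma 3.1 (One stage).** *Let $M\in\{W,W_0\}$. Let $f$ be a polynomial of degree at most $C$, known to all nodes, with $|f|\le B$ on $[-1,1]$. Suppose node $v$ holds $x_v$ with $|x_v|\le B$, and that $B,C,1/\varepsilon\in[1,n^{O(1)}]$. In $O(C)$ rounds every node $v$ can compute $\hat y_v$ with*
$$|\hat y_v-(f(M)x)_v|\le\varepsilon .$$
*If $x=e_s$, then $\hat y$ vanishes at distance greater than $C$ from $s$.*

Let $Y$ be a sum of $\ell$ independent uniform signs. Since $\mathbb E\cos(Y\theta)=\cos^\ell\theta$, we have $z^\ell=\mathbb E\,T_{|Y|}(z)$. We use the truncation
$$f_C(z)=\mathbb E\big[T_{|Y|}(z)\,\mathbf 1\{|Y|\le C\}\big].$$
After the stage, each node subtracts a safety margin and obtains a lower bound on $p_v$. The missing mass is tiny, and a slow exact procedure takes care of it.

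> **Algorithm 1** (Endpoints of $k$ independent walks).
>
> 1. Set $\varepsilon=1/(5kn^{c+3})$ and $C=\min\{\ell,\lceil\sqrt{2\ell\ln(2n/\varepsilon)}\rceil\}$.
> 2. Run one stage with $W$, $f_C$, $x=e_s$ and accuracy $\varepsilon$.
> 3. Node $v$ sets $b_v$ to $\max\{0,\hat y_v-2\varepsilon\}$, rounded down to a multiple of $\varepsilon$.
> 4. Build a breadth-first tree of depth $C$ from $s$, and compute the sum of $b$ over each subtree. Let $\beta$ be the total.
> 5. The source creates $k'\sim\mathrm{Binomial}(k,\beta)$ tokens. Each node splits its tokens multinomially between itself and its children, in proportion to its own $b_v$ and their subtree sums. Only counts are sent. Nodes that keep tokens report their identifiers and counts to $s$.
> 6. If $k'<k$, the source collects $G$ and $b$, computes $p$, and draws $k-k'$ samples from $(p-b)/(1-\beta)$.
> 7. The source outputs the $k$ samples in uniformly random order.

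**Theorem 3.2 (Endpoints).** *Algorithm 1 outputs $k$ independent samples whose law is exactly $p$. It takes*
$$O\big(\min\{\ell,\sqrt{\ell\log n}\}+k\big)$$
*rounds, both in expectation and with probability at least $1-n^{-c}$.*

We now turn to trajectories. Here the stage mixes Gaussian noise into a free field. From the field, the network draws a number of copies of each edge. Each node then decides locally how the copies that meet at it are joined. All steps of the walk are created at once, and it only remains to number them.

We use the rescaled Chebyshev polynomial employed in [18],
$$q_C(z)=\frac{T_C(z/\rho)}{T_C(1/\rho)},\qquad\text{here with }\rho=1-\frac1\tau .$$
Since $q_C(1)=1$, the quotient $(1-q_C(z))/(1-z)$ is a polynomial.

A set of edges is *even* if every node is incident to an even number of them. A *wiring* consists of $N_e$ numbered copies of each edge $e$ and, at every node $v\ne s$, a perfect matching of the copies incident to $v$. Following matched pairs splits the copies into closed trails that avoid $s$ and trails from $s$ to $s$. We call the latter *strands*.

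For $i\in\{0,1\}$, let $\Pi_i(J)$ be the Poisson law of parameter $J$ conditioned to have parity $i$, with $\Pi_i(0)$ concentrated on $i$. Random choices for an edge are made by its endpoint with the smaller identifier, which informs the other one.

> **Algorithm 2** (Trajectory).
>
> 1. Set $\Lambda=c_1(\ell+\tau\ln n)$, $h=\sqrt{\Lambda/m}$ and $C=\lceil c_2\sqrt\tau\ln n\rceil$, for large constants $c_1,c_2$.
> 2. Each edge draws a standard Gaussian, which is added at one endpoint and subtracted at the other. Let $x_v$ be the total at $v\ne s$, and let $x_s=0$.
> 3. Run one stage with $W_0$, the polynomial $(1-q_C(z))/(1-z)$ and $x$, to inverse polynomial accuracy. Set $\varphi_s=h$ and $\varphi_v=h+\hat y_v/d_v$ for $v\ne s$. Neighbors exchange these values.
> 4. Open each edge $uv$ independently with probability $1-\exp(-2\max\{\varphi_u\varphi_v,0\})$. Let $\omega$ be the set of open edges.
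> 5. Draw a uniformly random even subset $F$ of $\omega$.
> 6. For each edge $e=uv$, independently draw $N_e\sim\Pi_{\mathbf 1\{e\in F\}}(|\varphi_u\varphi_v|)$.
> 7. Each node $v\ne s$ draws a uniform perfect matching of its incident copies.
> 8. Order and orient the strands uniformly at random, concatenate them, and output the first $\ell$ steps.

Steps 5 and 8 are not local. Their implementation is given in Lemmas A.3 and A.4.

**Theorem 3.3 (Trajectories and spanning trees).**

1. *Algorithm 2 can be run in $O\big(\sqrt{\ell+\tau\log n}\,\log^2n+(\ell/m)\log n\big)$ rounds. Every node learns its visit times and the edge by which each visit arrives. The joint output is within total variation distance $n^{-c}$ of that of a random walk of length $\ell$ from $s$.*
2. *A uniform spanning tree can be sampled, within total variation distance $n^{-c}$, in $O(\sqrt\tau\log^{5/2}n)$ rounds. Every node learns its incident tree edges. In particular, $O(\sqrt{mD}\log^{5/2}n)$ rounds always suffice.*

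**Remark 3.4 (Lower bound).** Theorem B.1 shows that $\Omega(\sqrt{\ell\log n})$ rounds are needed for one endpoint when $\log_2n\le\ell\le n^{2-\delta}$, even with unbounded messages. In this range the worst-case complexity is therefore $\Theta(\sqrt{\ell\log n})$, with or without the bandwidth restriction.

The factor $\sqrt\tau$ for spanning trees is also necessary. On a cycle whose length $n$ is divisible by $4$, we can take $\tau=\Theta(n^2)$. Consider two opposite arcs of $n/4$ edges. Each misses an edge of the uniform tree with probability $1/4$, and they never both do. For large $n$, their outputs after $n/10$ rounds are independent. An algorithm with error at most $1/100$ would make both miss an edge with probability at least $0.24^2>1/100$, a contradiction.

**Remark 3.5 (Comparison with previous work).** The table omits logarithmic factors.

| Task | Das Sarma et al. [9] | This paper |
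|---|---|---|
| One endpoint | $\min\{\sqrt{\ell D},\ \ell\}$ | $\sqrt\ell$ |
| $k$ endpoints, one source | $\min\{\sqrt{k\ell D},\ \ell\}+k$ | $\sqrt\ell+k$ |
| Trajectory, $\tau\le\ell\le m^2$ | $\sqrt{\ell D}$ | $\sqrt\ell$ |
| Spanning tree | $\sqrt m\,D$ | $\sqrt{mD}$ |

In the last two rows the samplers of [9] are exact, while ours have error $n^{-c}$. On the $\sqrt n\times\sqrt n$ grid we can take $\tau=O(n\log n)$. There, stitching a walk up to the cover time takes $\tilde O(n^{3/4})$ rounds. Theorem 3.3 gives $\tilde O(\sqrt n)$, which is the diameter up to logarithms.

**Remark 3.6 (Variants).** Theorem 3.2 also holds for positive integer edge weights, or multiplicities, bounded by $n^{O(1)}$. The factor $n$ in (1) below and the rounding errors grow by a polynomial factor, which only changes constants inside logarithms. With multiplicities exponential in $\ell$, the factor in (1) is exponential and the truncation gains nothing. This is why there is no conflict with [20].

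## A Proofs

For $M\in\{W,W_0\}$, the matrix $\Delta^{-1/2}M\Delta^{1/2}$ is symmetric and has its spectrum in $[-1,1]$. Since $1\le d_v\le n$ and $\|x\|_2\le\sqrt n\|x\|_\infty$, every function $g$ on this spectrum satisfies
$$\|g(M)x\|_\infty\le n\,\|x\|_\infty\max_{z\in\operatorname{spec}M}|g(z)|. \tag{1}$$

### A.1 Proof of Theorem 3.2

If $C=\ell$, then $f_C(z)=z^\ell$. Otherwise Hoeffding's inequality gives, for $z\in[-1,1]$,
$$|f_C(z)-z^\ell|\le\mathbb P(|Y|>C)\le2e^{-C^2/(2\ell)}\le\varepsilon/n .$$
By (1), $\|f_C(W)e_s-p\|_\infty\le\varepsilon$. Lemma 3.1 applies with $B=1$, so $\|\hat y-p\|_\infty\le2\varepsilon$. It follows that
$$\max\{0,p_v-5\varepsilon\}\le b_v\le p_v\qquad\text{for every }v .$$
Moreover, $b$ is supported on the tree of Step 4. Hence $1-5n\varepsilon\le\beta\le1$.

The tokens of Step 5 move independently. The splitting probabilities telescope along the tree, so each token stops at $v$ with probability $b_v/\beta$. The law $p$ is the mixture of $b/\beta$ and $(p-b)/(1-\beta)$ with weights $\beta$ and $1-\beta$, where the second component is absent if $\beta=1$. Thus the samples have the multinomial law of $k$ independent draws from $p$. The random order makes them an independent sequence.

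The sums of Step 4 are multiples of $\varepsilon$ in $[0,1]$ and the counts are at most $k$, so all messages have $O(\log n)$ bits. Steps 1–5 take $O(C+k)$ rounds. Step 6 takes $O(n^2)$ rounds and is executed with probability at most $5nk\varepsilon=n^{-c-2}$. Both time bounds follow. $\square$

### A.2 Proof of Theorem 3.3

We first analyze an *ideal run* of Algorithm 2, in which Step 3 returns exactly $\varphi_v=h+(L^{-1}x)_v$ for $v\ne s$. We then couple it with the actual run. We need four lemmas, proved in Appendix A.3. An *excursion* is a random walk from $s$ stopped at its first return.

**Lemma A.1.** *We have $n\le\tau$ and $D^2\le2\tau$. The spectrum of $W_0$ lies in $[-\rho,\rho]$. The length $X$ of an excursion satisfies $\mathbb EX=2m/d_s$ and $\mathbb EX^2\le3\tau\,\mathbb EX$.*

**Lemma A.2.** *In the ideal run, the number $K$ of strands is Poisson with mean $h^2d_s/2$. Given $K$, the ordered and oriented strands are independent excursions.*

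**Lemma A.3.** *Consider a wiring in which every matched pair has a weight in $\{0,1\}$. Suppose the nodes know integers $a\ge\max_eN_e$ and $Z\ge\max\{n,\sum_eN_e\}$, both in $[1,n^{O(1)}]$. With high probability, the following can be done in $O(a\log n+\sqrt Z\log^2n+D)$ rounds.*

1. *The source learns the two ends and the total weight of each strand. It then chooses for each strand a direction and an integer offset of $O(\log n)$ bits.*
2. *Both endpoints of each copy on a strand learn its direction and its label. The label is the offset plus the weight of the pairs that precede the copy on the strand.*

**Lemma A.4.** *Step 5 can be carried out, with high probability, in $O(\sqrt n\log^2n+D)$ rounds.*

*Proof of Theorem 3.3.*

**The walk is long enough.** Let $S$ be the total length of the strands in the ideal run, and let $\mu=h^2d_s/2$. By Lemma A.1, $\mu\,\mathbb EX=\Lambda$ and $\mu\,\mathbb EX^2\le3\tau\Lambda$. By Lemma A.2, for $\theta>0$,
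$$\mathbb Ee^{-\theta S}=\exp\big(-\mu\,\mathbb E[1-e^{-\theta X}]\big)\le\exp\big(-\theta\Lambda+\tfrac32\theta^2\tau\Lambda\big).$$
Taking $\theta=1/(6\tau)$ gives $\mathbb P(S\le\Lambda/2)\le e^{-\Lambda/(24\tau)}\le n^{-c_1/24}$.

Append infinitely many further independent excursions to the strands. The result is a random walk from $s$. If $S>\Lambda/2\ge\ell$, its first $\ell$ steps are the ideal output.

**The wiring is small.** The restriction of $x$ to $V\setminus\{s\}$ is Gaussian with covariance $L$. So $\varphi-h$ has covariance $L^{-1}$, and each coordinate has variance at most $\tau/(2m)$. Therefore $|\varphi_v|\le2h$ for all $v$, except with probability $2ne^{-\Lambda/\tau}$. Condition on such a field. Then $J_e:=|\varphi_u\varphi_v|\le4\Lambda/m$ for every $e=uv$.

If $N\sim\Pi_i(J)$, then $\mathbb Ee^{N-i}$ equals $\cosh(eJ)/\cosh J$ for $i=0$ and $\sinh(eJ)/(e\sinh J)$ for $i=1$. Both are at most $e^{2J}$, because $\ln\cosh y$ and $\ln(\sinh y/y)$ have derivative at most $1$. By Markov's inequality, with high probability,
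$$\max_eN_e=O(\Lambda/m+\log n),\qquad\sum_eN_e\le|F|+9\Lambda .$$
Edge $e$ is open with probability at most $2J_e$, so $\mathbb Ee^{|\omega|}\le e^{8(e-1)\Lambda}\le e^{14\Lambda}$. Hence $|F|\le|\omega|\le15\Lambda$ with high probability, and then $\sum_eN_e\le24\Lambda$.

**The actual run is close to the ideal one.** Let $f(z)=(1-q_C(z))/(1-z)$. We have $|q_C|\le1$ on $[-1,1]$. Markov's inequality for polynomials [5] gives $|q_C'|\le C^2$ on this interval, and so $|f|\le C^2$. For $|z|\le\rho$,
$$\Big|f(z)-\frac1{1-z}\Big|\le\frac{\tau}{T_C(1/\rho)}\le2\tau\big(1+\sqrt{2/\tau}\big)^{-C}.$$
Here we used $1/\rho\ge1+1/\tau$ and $T_C(y)\ge\frac12(y+\sqrt{y^2-1})^C$ for $y\ge1$. The right-hand side is smaller than any fixed power of $1/n$ if $c_2$ is large.

On $V\setminus\{s\}$ we have $L^{-1}=\Delta^{-1}(I-W_0)^{-1}$. With high probability all the Gaussians are polynomially bounded. By (1) and Lemma A.1, rounding them to precision $\eta$ changes $L^{-1}x$ by at most $n^2\tau\eta$ in each coordinate. Use the same Gaussians in both runs. Lemma 3.1, Lemma A.1 and (1) show that, for any inverse polynomial $\varepsilon'\le1$, messages of $O(\log n)$ bits make the field values used in the actual run $\varepsilon'$-close to the ideal ones. The products $\varphi_u\varphi_v$ then differ by at most $(4h+1)\varepsilon'$.

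The probability in Step 4 is a $2$-Lipschitz function of this product. The map $J\mapsto\Pi_i(J)$ is $1$-Lipschitz in total variation. Indeed, it is continuous at $0$, and for $J>0$,
$$\frac12\sum_j\Big|\frac{d}{dJ}\mathbb P(N=j)\Big|=\frac{\mathbb E|N-\mathbb EN|}{2J}\le\frac{\mathbb E[N-i]}{J}\le1,$$
since $\mathbb E[N-i]$ is $J\tanh J$ or $J\coth J-1$. We can therefore couple Steps 4–8 of the two runs so that they differ with probability at most $3m(4h+1)\varepsilon'$. This is smaller than any fixed power of $1/n$ for a suitable $\varepsilon'$.

**Running time.** Steps 1–7 take $O(\sqrt\tau\log^2n)$ rounds, by Lemmas 3.1, A.1 and A.4. For Step 8, apply Lemma A.3 with unit weights, $a=O(\Lambda/m+\log n)$ and $Z=\lceil24\Lambda\rceil$. The length of a strand is its weight plus one. The source draws the order and the directions. It gives each strand an offset equal to one plus the total length of the earlier strands. The label of a copy is then its position in the walk.

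Since $\tau/m\le2D=O(\sqrt\tau)$, we have $\Lambda/m=O(\ell/m+\sqrt\tau\log n)$, and the stated time bound follows. Nodes stop at this deadline in any case. The failure events above have total probability at most $n^{-c}$ when the constants are large. This proves Part 1.

**Spanning trees.** The Aldous–Broder theorem [1, 6] states that the edges by which a random walk from $s$ first enters the other nodes form a uniform spanning tree. By passing through $s$, every expected hitting time is at most $2\tau$. So a given node is visited in any block of $\lceil4\tau\rceil$ steps with conditional probability at least $1/2$. A walk of length $\ell=O(\tau\log n)$ therefore covers $G$ with high probability.

Apply Part 1 with this $\ell$ and a larger constant $c$. Each node other than $s$ selects the edge of its first visit and informs that neighbor. This proves Part 2. $\square$

### A.3 Other proofs

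*Proof of Lemma 3.1.* Write $f=\sum_{r=0}^Ca_rT_r$. The $a_r$ are the cosine coefficients of $f(\cos\theta)$, so $|a_r|\le2B$. The nodes run the recurrence
$$y_0=x,\qquad y_1=My_0+\xi_1,\qquad y_{r+1}=2My_r-y_{r-1}+\xi_{r+1}.$$
To multiply by $M$, node $u$ sends $y_{r,u}/d_u$ to its neighbors, rounded toward zero to a multiple of $\eta=\varepsilon/(4Bn^2C^3)$. If $M=W_0$, the source neither sends nor receives. The vectors $\xi_r$ are the rounding errors, and $\|\xi_r\|_\infty\le2n\eta$.

Let $U_j$ be the Chebyshev polynomials of the second kind, which satisfy $|U_j|\le j+1$ on $[-1,1]$. By induction,
$$y_r=T_r(M)x+\sum_{j=1}^rU_{r-j}(M)\xi_j .$$
By (1), the sum has sup norm at most $2n^2C^2\eta$. Thus $\hat y=\sum_ra_ry_r$ is within $4Bn^2C^3\eta=\varepsilon$ of $f(M)x$. Also $\|y_r\|_\infty\le nB+1$, so each message has $O(\log n)$ bits. Zero is rounded to zero, so the support grows by at most one hop per step. $\square$

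*Proof of Lemma A.1.* Let $\mathcal E(g)=\sum_{uv\in E}(g_u-g_v)^2$. If $g_s=0$, the Cauchy–Schwarz inequality for the form $L$ gives
$$g_v^2\le R_v\,\mathcal E(g)\le\frac{\tau}{2m}\,\mathcal E(g). \tag{2}$$
The choices $g=e_v$ for $v\ne s$ and $g=\mathbf 1-e_s$ show that every degree is at least $2m/\tau$. Summing the degrees gives $n\le\tau$. The choice $g=\operatorname{dist}(s,\cdot)$ has $\mathcal E(g)\le m$. So all distances from $s$ are at most $\sqrt{\tau/2}$, and $D^2\le2\tau$.

Summing (2) with weights $d_v$ gives $g^\top\Delta g\le\tau\,g^\top(\Delta-A)g$, that is, $g^\top Ag\le\rho\,g^\top\Delta g$. Applying this to $|g|$ gives $|g^\top Ag|\le\rho\,g^\top\Delta g$, which is the spectral claim.

The stationary law $\pi_v=d_v/(2m)$ is the normalized occupation measure of an excursion, and $\mathbb EX=1/\pi_s$; see [19]. At time $t\in\{1,\dots,X-1\}$ of an excursion, the time left until $s$ is hit is $X-t$. The mean hitting time of $s$ from $\pi$ is therefore $\mathbb E[X(X-1)/2]/\mathbb EX$. It is at most $\tau$, so $\mathbb EX^2\le(2\tau+1)\mathbb EX\le3\tau\,\mathbb EX$. $\square$

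*Proof of Lemma A.2.* The ideal field has mean $h$ and covariance $L^{-1}$ on $V\setminus\{s\}$. Its density is proportional to $\exp(-\mathcal E(\varphi)/2)$, with $\varphi_s=h$. Write $\varphi_v=\sigma_vr_v$, with $\sigma_v=\pm1$ and $r_v\ge0$, and let $J_e=r_ur_v$ for $e=uv$. Up to a constant, the density is
$$w(r)\prod_{e=uv}\exp(\sigma_u\sigma_vJ_e),\qquad w(r)=\prod_{v\ne s}\exp(-d_vr_v^2/2).$$
We follow this weight through Steps 4–8.

**From the field to the multiplicities.** After Step 4, an open edge has weight $2\sinh J_e$ and requires equal signs at its endpoints. A closed edge has weight $\exp(-J_e)$ whatever the signs are.

If $(V,\omega)$ has $\kappa$ components, there are $2^{\kappa-1}$ compatible sign vectors with $\sigma_s=1$, and $\omega$ has $2^{|\omega|-n+\kappa}$ even subsets. Summing over signs, the weight of $(r,\omega,F)$ is proportional to
$$w(r)\prod_{e\in\omega}\sinh J_e\prod_{e\notin\omega}\exp(-J_e).$$
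Now sum over $\omega\supseteq F$. Since $\sinh J+\exp(-J)=\cosh J$, the weight of $(r,F)$ is
$$w(r)\prod_{e\in F}\sinh J_e\prod_{e\notin F}\cosh J_e .$$
These factors cancel the normalizing constants of Step 6. So $(r,N)$ has weight $w(r)\prod_eJ_e^{N_e}/N_e!$, on the set of $N$ for which every $N_v:=\sum_{e\ni v}N_e$ is even.

For even $j$, the integral $\int_0^\infty r^j\exp(-dr^2/2)\,dr$ is $(j-1)!!\,d^{-j/2}$ times a factor that does not depend on $j$. The number of perfect matchings at $v$ is $(N_v-1)!!$. Integrating out $r$ and performing Step 7, each wiring has probability proportional to
$$h^{N_s}\,\frac{\prod_{v\ne s}d_v^{-N_v/2}}{\prod_eN_e!}. \tag{3}$$

**From the wiring to the excursions.** A wiring has $K=N_s/2$ strands. The two ends of a strand are different copies, so Step 8 chooses uniformly among $2^KK!$ distinct orders and orientations.

Fix excursion paths $\gamma_1,\dots,\gamma_K$ that cross edge $e$ a total of $a_e$ times. An ordered and oriented wiring that produces them is specified uniquely by:

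1. numbers $b_e=N_e-a_e\ge0$, equal to zero on the edges at $s$;
2. distinct copy numbers for the $a_e$ crossings of each edge, which can be chosen in $\prod_eN_e!/b_e!$ ways;
3. a wiring of the remaining copies, renumbered $1,\dots,b_e$ in increasing order.

The count in the second item replaces $N_e!$ by $b_e!$ in (3). Each matched pair at $v$ contributes $1/d_v$, and belongs either to one of the $\gamma_i$ or to the remaining wiring. The sum over the first and third items is thus a factor that depends neither on $K$ nor on the paths.

The probability that an excursion equals $\gamma$ is $Q(\gamma)=d_s^{-1}\prod d_v^{-1}$, where the product is over the interior visits of $\gamma$. We conclude that
$$\mathbb P(K,\gamma_1,\dots,\gamma_K)\ \propto\ \frac{(h^2d_s/2)^K}{K!}\prod_{i=1}^KQ(\gamma_i).$$
As $Q$ is a probability distribution, this is the claimed law. $\square$

*Proof of Lemma A.3.* Mark each matched pair independently with probability $Z^{-1/2}$. Cut the trails at the marks and at $s$, and ignore closed trails without marks. With high probability there are $O(\sqrt Z)$ marks. A given run of $j$ pairs is unmarked with probability at most $\exp(-j/\sqrt Z)$. By a union bound over the at most $2Z$ directed copies, every piece has length $O(\sqrt Z\log n)$ with high probability.

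Each end of a piece is named by its node, edge and copy number. It launches a token that follows the piece to its other end, carrying this name, the current copy number and the weight seen so far. Each copy is crossed at most once in each direction.

We schedule the tokens by random delays, as in [15]. A token waits for a uniform number of phases in $\{1,\dots,a\}$ and then crosses one edge per phase. For a fixed directed edge and phase, the number of crossing tokens is a sum of independent indicators with total mean at most $1$. With high probability it is $O(\log n)$ for all edges and phases. Phases of $O(\log n)$ rounds then suffice, and all tokens arrive in $O((a+\sqrt Z\log n)\log n)$ rounds.

Each mark now reports to $s$ the names of its two ends, and the far ends and weights of the adjacent pieces. This takes $O(\sqrt Z+D)$ rounds. The source already knows the pieces with both ends at $s$. It can therefore assemble all strands, and it discards the marks on closed trails.

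After choosing directions and offsets, the source broadcasts the direction and starting label for each mark on a strand. A second pass of tokens, from these marks and from $s$, labels all copies on strands within the same time bound. $\square$

*Proof of Lemma A.4.* A minimum spanning tree can be computed in $O(\sqrt n\log^*n+D)$ rounds [13]. Compute one, $\mathcal T$, with cost $0$ on open edges and cost $1$ on the others. Then $\mathcal T\cap\omega$ spans every component of $(V,\omega)$.

Put each edge of $\omega\setminus\mathcal T$ in $F$ independently with probability $1/2$. Call a node *odd* if it meets an odd number of these edges. Root $\mathcal T$ at $s$, and add a tree edge to $F$ exactly when the subtree below it has an odd number of odd nodes. This is the unique completion to an even set by tree edges.

The subtree below a closed tree edge is a union of components of $(V,\omega)$. It has an even number of odd nodes, so no closed edge is added. We thus have a bijection between subsets of $\omega\setminus\mathcal T$ and even subsets of $\omega$, and $F$ is uniform.

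The subtree counts are found by the Euler tour technique [26]. Take two copies of each tree edge. Each node $v\ne s$ orders its tree edges cyclically and matches the second copy of each with the first copy of the next. If $v$ is odd, it gives weight $1$ to one of its pairs. All other weights are $0$.

By induction from the leaves, the two copies of a tree edge lie on one strand, and the pairs between them are exactly those of the subtree below the edge. Apply Lemma A.3 with $a=2$ and $Z=2n$. The two labels of a tree edge differ by the required count. $\square$

## B Lower Bound for Remark 3.4

We exhibit a tree on which the walk ends at distance of order $\sqrt{\ell\log n}$ from the source. That stretched trees let a walk outrun the diffusive scale by such a factor is known, see Barlow and Perkins [4]. We prove the finite version that we need.

**Theorem B.1.** *Fix $\delta\in(0,1)$. There is $\alpha>0$ such that, for all large $n$ and all $\log_2n\le\ell\le n^{2-\delta}$, the following holds on some $n$-node tree of maximum degree $3$. Suppose that, for every assignment of identifiers, an algorithm makes the source output the identifier of the endpoint with total variation error at most $1/10$. Then, with probability at least $1/2$, it takes more than $\alpha\sqrt{\ell\log n}$ rounds. Messages may be arbitrarily long.*

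*Proof.* Let $H=\lfloor(\delta/4)\log_2n\rfloor$ and $a=\lceil\sqrt{2\ell/H}\rceil$, so that $2\ell\le Ha^2\le8\ell$. Take a complete binary tree of height $H$ rooted at $s$, and replace each edge by a path of $a$ edges. There are at most $2^{H+1}a\le n$ nodes for large $n$. Attach a path to one leaf to obtain exactly $n$.

First consider the walk on the infinite tree built in the same way. Call the nodes of the original binary tree *junctions*. Let $t_j$ be the time of the $j$-th move from a junction to a different one. The increments of $t_j$ are independent and distributed as the exit time of simple random walk from $(-a,a)$. They have mean $a^2$ and variance at most $a^4$.

Put $j_0=\lfloor\ell/(2a^2)\rfloor\ge\lfloor H/16\rfloor$. By Chebyshev's inequality,
$$\mathbb P(t_H\le\ell)\le4/H,\qquad\mathbb P(t_{j_0}>\ell)\le1/j_0 .$$
When $t_H>\ell$, the walk does not reach level $H$, so it can be coupled to agree with the walk on the finite tree.

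The level after $j$ moves dominates a sum of $j$ independent signs of mean $1/3$. By Hoeffding's inequality it exceeds $j/6$ for all $j\ge j_0$, except with probability $\sum_{j\ge j_0}e^{-j/72}=o(1)$. Let
$$r=\lfloor a(j_0/6-1)\rfloor-1=\Omega(\sqrt{\ell\log n}),$$
and call a node *far* if its distance from $s$ exceeds $r+1$. We have shown that the endpoint is far with probability $1-o(1)$.

Suppose the source answers within $r$ rounds with probability at least $1/2$. Then, with probability at least $2/5-o(1)$, it outputs the identifier of a far node within $r$ rounds. Give all far nodes new, unused identifiers. This cannot change the behavior of the source in the first $r$ rounds. With probability at least $2/5-o(1)$ it now outputs an identifier that belongs to no node, which contradicts the error bound. $\square$
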